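# The Minimax Regret of Stochastic Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the first-order asymptotics of the minimax regret of the stochastic $K$-armed bandit with rewards in $[0,1]$ and horizon $T$. When $K$ and $T/K$ grow, at any relative speed, the regret is $(c^*/2+o(1))\sqrt{KT}$. Here $c^*$ is the value of a sequential testing game for Brownian motion that involves neither $K$ nor $T$. We have no closed form for $c^*$, but we prove that $0.451\le c^*/2\le 0.496$. An oblivious adversary can force the constant $1/2$, so stochastic bandits are strictly easier than adversarial bandits in the minimax sense. For simple regret the answer is explicit: the minimax value is $(1+o(1))\sqrt{K/(4eT)}$. The main tool is a martingale lemma that replaces adaptive sampling of many sequences by stopping rules for a single sequence.

## 1 Introduction

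The worst-case regret of the stochastic bandit has been studied since Vogel (1960) showed that it is of order $\sqrt T$ for two arms. For $K$ arms and $T\ge K$, Auer et al. (2002) proved the lower bound $\sqrt{KT}/20$, and Audibert and Bubeck (2009) matched its order. The best upper bound known to us is $\sqrt{2KT}$ (Lattimore and Szepesvári, 2019; see also Zimmert and Lattimore, 2019). That bound holds for arbitrary reward sequences and makes no use of independence. It has therefore remained unclear how much exploration costs, and whether independence reduces the worst-case cost at all.

Under full information both questions are settled. The minimax regret is asymptotic to $\sqrt{(T/2)\ln K}$, and independent coin flips are as hard as any sequence (Cesa-Bianchi and Lugosi, 2006). Under bandit feedback, sharp asymptotics are available in two other regimes. For fixed $K$ the problem converges to a $K$-armed diffusion problem (Bather, 1983; Kuang and Wager, 2024; Adusumilli, 2025), whose dimension grows with $K$. For infinitely many arms drawn from certain known priors, the Bayes regret is known sharply (Berry et al., 1997; Bonald and Proutière, 2013). Neither line of work gives the minimax regret for large $K$.

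Seldin et al. (2011) approached stochastic bandits through martingales and change of measure. They compared the dependent samples produced by a bandit algorithm with independent ones, obtained regret $\tilde O(K^{3/4}T^{3/4})$, and left the gap to the best known bounds for future work. We pursue the question behind their paper, the price of limited feedback, with a comparison of a different kind. We show that when many arms are sampled adaptively, their aggregate statistics are those of a stopping rule applied to each arm independently.

This leads to a limiting problem with a population of common arms and finitely many better, rare arms. A rare arm can be found only by applying a sequential test to the whole population. There are two difficulties in proving that this problem is the true limit. An arbitrary algorithm can make its treatment of one arm depend on the noise of all the others, and the comparison lemma deals with this. An arbitrary instance need not split into common and rare arms, and we produce such a split by a preliminary phase of negligible cost.

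Section 2 states the results. Section 3 proves the comparison lemma. Sections 4 and 5 prove the lower and upper halves of the limit theorem. Section 6 bounds the constant and derives the separation from adversarial bandits. Section 7 treats simple regret, and Section 8 discusses what remains open.

## 2 Main Results

We begin with the comparison lemma. Let $W=(W_1,W_2,\dots)$ be a random sequence with arbitrary dependence. For $i\ge0$ let $\phi_i$ be a function of $W_1,\dots,W_i$ with values in a Euclidean space. Assume that $\phi_i$ is constant from some almost surely finite stopping time on, and that $\mathbb E\sup_i|\phi_i|^2\le b^2$.

A *reader* holds $K$ independent copies of $W$. It repeatedly requests the next term of a copy of its choice, using everything it has seen and its own randomness. Given a finite rooted tree $\mathcal O$, a *branching reader* reads finitely many terms at the root and pauses. At each child of a node, a separate continuation resumes from the state at that node, reads finitely many more terms, and pauses. Each continuation draws the unread terms afresh from their conditional law.

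Let $n_a(o)$ be the number of terms of copy $a$ read by the pause at node $o$, and put
$$\hat z_o=\frac1K\sum_{a=1}^K\phi^a_{n_a(o)}.$$
Let $\mathcal C$ be the set of vectors $(\mathbb E\phi_{\tau_o})_{o\in\mathcal O}$, where the $\tau_o$ are finite stopping times of a single copy of $W$. These stopping times may use a common independent random seed and must be nondecreasing along every branch.

**Lemma 1.** *As $K\to\infty$, we have $\mathbb E\,\mathrm{dist}(\hat z,\mathcal C)\to0$ for every branching reader. The rate depends only on $\mathcal O$, $b$ and the dimension.*

We now turn to bandits. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$, and let $A_i$ be the arm played in round $i$. Define
$$\mathrm{Reg}^{\rm sto}(K,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{i=1}^T(\mu^*-\mu_{A_i}).$$
Let $\mathrm{Reg}^{\rm adv}(K,T)$ be the minimax expected regret against the best arm when the rewards form an arbitrary table in $[0,1]^{T\times K}$, fixed in advance. Let $\mathrm{Sim}(K,T)$ be the minimax value of $\mathbb E[\mu^*-\mu_A]$, where $A$ is an arm recommended after $T$ rounds.

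All limits are taken along an arbitrary sequence with $K\to\infty$ and $T/K\to\infty$. We write $s=\sqrt{K/T}$. The *normalized regret* is the regret multiplied by $2/\sqrt{KT}$.

### 2.1 The Limit of the Minimax Regret

Let $P_x$ be the law of a standard Brownian motion $X$ with drift $x$, and let $E_x$ be its expectation. We call $x$ a *level*. A *model* $\mathcal M=(\nu,Q,N)$ consists of:

- a finitely supported distribution $\nu$ on $(-\infty,0]$, for the levels of the common arms;
- a finitely supported distribution $Q$ on finite, possibly empty, lists $\xi=(\xi_j)$ of positive numbers, for the levels of the rare arms;
- a cap $N>0$.

A *rule* is a stopping time $\tau\le N$ of $X$, which may use an independent seed. Applied to the common arms, it has duration and cost
$$\mathsf t(\tau)=\int E_x[\tau]\,\nu(dx),\qquad \mathsf w(\tau)=\int|x|\,E_x[\tau]\,\nu(dx).$$

In the *screening game* the player knows $\mathcal M$ but not the list $\xi\sim Q$. Rare arm $j$ carries its own independent seed and path $X^j\sim P_{\xi_j}$. A *plan* has a finite number $J$ of stages. In stage $k$ it chooses a rule $\tau_k\ge\tau_{k-1}$, with $\tau_0=0$, as a function of the earlier reports. It then receives as its *report* the multiset
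$$\{\xi_j:\ \tau_{k-1}(X^j)<N=\tau_k(X^j)\}.$$
Thus a rare arm is discovered when it survives to the cap.

Let $\xi^*$ be the maximum of $0$ and all the $\xi_j$. Let $\ell$ be the maximum of $0$ and all reported levels. The player pays $\mathrm{Loss}(\mathsf t(\tau_J),\mathsf w(\tau_J),\xi^*,\ell)$, where
$$\mathrm{Loss}(t,w,\xi^*,\ell)=t\xi^*+w+(1-t)_+(\xi^*-\ell).\tag{1}$$
The first two terms are the regret of testing. The last is the regret of spending the remaining time on the best arm found. The loss is nondecreasing and $\xi^*$-Lipschitz in $t$, and nonincreasing in $\ell$. Define
$$\mathrm{val}(\mathcal M)=\inf_{\text{plans}}\mathbb E\,\mathrm{Loss},\qquad c^*=\sup_{\mathcal M}\mathrm{val}(\mathcal M).$$

**Theorem 2.** *As $K\to\infty$ and $T/K\to\infty$,*
$$\frac{\mathrm{Reg}^{\rm sto}(K,T)}{\sqrt{KT}}\longrightarrow\frac{c^*}{2}.$$

### 2.2 Stochastic Bandits Are Strictly Easier than Adversarial Bandits

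**Theorem 3.** *We have $0.902\le c^*\le0.992$. Moreover,*
$$0.451\le\lim\frac{\mathrm{Reg}^{\rm sto}(K,T)}{\sqrt{KT}}\le0.496<\frac12\le\liminf\frac{\mathrm{Reg}^{\rm adv}(K,T)}{\sqrt{KT}}.$$

The separation does not come from the choice of comparator. For i.i.d. rewards, comparing with the best arm in hindsight adds at most $\sqrt{(T/2)\ln K}=o(\sqrt{KT})$ to the regret.

### 2.3 Simple Regret

**Theorem 4.** *As $K\to\infty$ and $T/K\to\infty$,*
$$\mathrm{Sim}(K,T)=(1+o(1))\sqrt{\frac{K}{4eT}}.$$

### 2.4 Comparison with Earlier Work

Bounding one linear functional of many arms by a single-arm stopping problem is the idea of the Lagrangian relaxation of Whittle (1988). Lemma 1 controls all linear functionals at once, on all branches of a tree. We need this because the loss is nonlinear in the aggregate statistics and the player reacts to discoveries.

Our explicit plans use the linear boundaries of classical sequential analysis (Robbins and Siegmund, 1970). Such tests also appear in quickest search over many sequences (Lai et al., 2011). Lowering the slope of a boundary at a fixed intercept amounts to an exploration bonus inversely proportional to the number of pulls, as used by Lee and Oh (2025). Subsampling arms is a standard device when many arms are good (Zhu and Nowak, 2020; Ji et al., 2026). The explicit lower bounds in Theorems 3 and 4 are short applications of the data-processing argument of Garivier et al. (2019).

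Simple regret was studied by Bubeck et al. (2011). The closest sharp result known to us is that of Hassidim et al. (2020). They find an $\varepsilon$-optimal arm with small error probability $\delta$ using asymptotically $K\ln(1/\delta)/(2\varepsilon^2)$ samples. Theorem 4 concerns the expected gap, for which the relevant error probability is the constant $e^{-1/2}$.

## 3 Proof of Lemma 1

Fix a unit vector $c=(c_o)_{o\in\mathcal O}$. Working from the leaves to the root, define
$$Y^o_i=\langle c_o,\phi_i\rangle+\sum_{o'\text{ child of }o}V^{o'}_i,\qquad V^o_i=\operatorname*{ess\,sup}_{\tau\ge i}\mathbb E[Y^o_\tau\mid W_1,\dots,W_i].$$
The Snell envelope $V^o$ is a supermartingale that dominates $Y^o$. The two processes are equal and constant once $\phi$ has stopped. By Doob's inequality and induction, $\|\sup_i|V^o_i|\|_2\le Cb$, where $C$ depends only on $\mathcal O$.

Let $\tau_o$ be the first time, at or after the stopping time of the parent of $o$, at which $V^o=Y^o$. At the root the search starts from time $0$. These stopping times are optimal, so
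$$V^{\rm root}_0=\sum_o\mathbb E\langle c_o,\phi_{\tau_o}\rangle\le\sup_{z\in\mathcal C}\langle c,z\rangle.\tag{2}$$

Write the Doob decomposition as $V^o=M-A$, with $A$ predictable and nondecreasing and $A_0=0$. Then
$$\mathbb EA_n^2\le2\,\mathbb E\sum_{i<n}(A_{i+1}-A_i)(A_n-A_i)=2\,\mathbb E\sum_{i<n}(A_{i+1}-A_i)(V^o_i-V^o_n)\le4Cb\,\|A_n\|_2.$$
Hence $\|A_n\|_2\le4Cb$ for all $n$, and $\mathbb E\sum_i(M_{i+1}-M_i)^2\le(6Cb)^2$.

Now follow the reader at node $o$, and add up the increments of the $K$ copies of $M$ in the order in which they are read. Given the past, the next term of the chosen copy has its conditional law given its own earlier terms. The sum is therefore a martingale, with variance at most $K(6Cb)^2$. Consequently,
$$\frac1K\sum_aV^{o,a}_{n_a(o)}\le\frac1K\sum_aV^{o,a}_{n_a(\mathrm{parent}(o))}+e_o,\qquad\|e_o\|_2\le\frac{6Cb}{\sqrt K},$$
where the parent counts are zero for the root.

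Use $Y^o\le V^o$ and sum over the tree. The envelopes telescope, and (2) gives
$$\langle c,\hat z\rangle\le\sup_{z\in\mathcal C}\langle c,z\rangle+\sum_oe_o.\tag{3}$$

The set $\mathcal C$ is convex, because the seed can choose between two families of stopping times. Therefore
$$\mathrm{dist}(\hat z,\mathcal C)=\sup_{|c|=1}\Big(\langle c,\hat z\rangle-\sup_{z\in\mathcal C}\langle c,z\rangle\Big)_+.$$
Apply (3) to a $\gamma$-net of the unit sphere. Since $\mathcal C$ and $\mathbb E|\hat z|$ are bounded, the expected distance is at most $O(\gamma)+O_\gamma(K^{-1/2})$. Letting $K\to\infty$ and then $\gamma\to0$ proves the lemma. ∎

## 4 Proof of Theorem 2 (The Lower Bound Based on Lemma 1)

Fix a model $\mathcal M=(\nu,Q,N)$. Let $m$ bound the lengths of its lists and let $B$ bound the absolute values of its levels. We construct a prior under which the normalized Bayes regret $r$ of every algorithm is at least $\mathrm{val}(\mathcal M)-o(1)$. We use $K+1$ arms, which changes the normalization only by a factor $1+o(1)$.

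**The prior.** Draw $\xi\sim Q$ and assign its entries to uniformly random distinct arms among $1,\dots,K$. These arms are rare. The others are common and receive independent levels from $\nu$. Arm $K+1$ has level $0$.

An arm of level $x_a$ carries a path $X^a\sim P_{x_a}$. A pull advances the path until it has moved by $s$, and pays $1$ if the move is upward and $0$ otherwise. The rewards are then i.i.d. Bernoulli with mean $(1+\tanh(sx_a))/2$. The path time consumed by a pull has conditional mean $s\tanh(sx_a)/x_a=s^2(1+O(s^2))$, read as $s^2$ when $x_a=0$. Its second moment is $O(s^4)$.

Let $\bar n_a$ be the total path time consumed on arm $a$. Since $Ts^2=K$,
$$r=\frac1K\,\mathbb E\sum_a(\xi^*-x_a)\bar n_a+o(1),\qquad\mathbb E\Big|\frac1K\sum_a\bar n_a-1\Big|=o(1).$$
For $a\le K$ put $n_a=\min(\bar n_a,N)$, and call $a$ *capped* if $n_a=N$. Let $\ell$ be the maximum of $0$ and the levels of the capped rare arms. Set
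$$\hat t=\frac1K\sum_{a\le K}n_a,\qquad\hat w=-\frac1K\sum_{a\le K}X^a_{n_a}.$$
Optional stopping gives $\mathbb EX^a_{n_a}=\mathbb E[x_an_a]$. Every unit of time spent beyond a cap, or on arm $K+1$, has gap at least $\xi^*-\ell$. Hence
$$r\ge\mathbb E\,\mathrm{Loss}(\hat t,\hat w,\xi^*,\ell)-o(1).\tag{4}$$

**Reduction to finitely many stages.** Fix $\delta>0$, and let $J=\lceil1/\delta\rceil+m$ and $P_\nu=\int P_x\,\nu(dx)$. We build a *sampler* that works in $J$ stages and sees the paths only on $[0,N]$. After each stage it is told which of the newly capped arms are rare, together with their levels.

In each stage the sampler simulates the next $\lceil\delta T\rceil$ rounds of the algorithm, or as many as remain. It generates arm $K+1$ and all path segments beyond time $N$ itself. For an arm already declared rare it uses the declared drift. For any other arm it uses the conditional law under $P_\nu$ given the path up to time $N$.

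If a rare arm is declared at the end of a stage, the sampler discards the rounds simulated in that stage. It repeats them in the next stage with the same seeds and paths, except for the corrected continuations of the declared arms. At most $m$ stages are discarded, so the simulation finishes within $J$ stages.

Given the positions and levels of the rare arms, the common paths are independent with law $P_\nu$. The retained rounds therefore have the law of a true run, jointly with the paths and the rare arms.

Use primes for quantities computed from everything the sampler has read. Then $n'_a\ge n_a$ and $\ell'\ge\ell$. Each stage reads at most $\delta K$ units of new path time, up to an error that is $o(K)$ in $L^1$. Thus $\mathbb E(\hat t'-\hat t)\le m\delta+o(1)$. Optional stopping gives $\mathbb E(\hat w'-\hat w)\le B\,\mathbb E(\hat t'-\hat t)$. Together with (4), this yields
$$r\ge\mathbb E\,\mathrm{Loss}(\hat t',\hat w',\xi^*,\ell')-2Bm\delta-o(1).\tag{5}$$

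**The loss of a plan.** Let $\mathcal X$ be the finite set of rare levels. For $x\in\mathcal X$, let $L_x(t)$ be the density of $P_x$ with respect to $P_\nu$ on the path up to time $t$. Define
$$\phi(X,t)=\Big(t,\ -X_t,\ \big(L_x(t)\mathbf 1\{t=N\}\big)_{x\in\mathcal X},\ \big(L_x(t)\mathbf 1\{t<N\}\big)_{x\in\mathcal X}\Big).$$
Since $L_x(t)\le\exp(2B|X_t|+B^2N)$, the variable $\sup_{t\le N}|\phi(X,t)|$ has moments of all orders.

Let $\mathcal O$ be the tree whose nodes at depth $k=1,\dots,J$ are the sequences of $k-1$ reports with at most $m$ levels from $\mathcal X$ in total. A plan assigns a rule $\tau_o$ to each node. The $P_\nu$-expectation of $\phi(X,\tau_o)$ is $z_o=(t_o,w_o,p_o,q_o)$, where
$$t_o=\mathsf t(\tau_o),\quad w_o=\mathsf w(\tau_o),\quad p_o(x)=P_x(\tau_o=N),\quad q_o(x)=P_x(\tau_o<N).$$

A *fate* of the list $\xi$ specifies, for each $j$, the stage $k_j\in\{1,\dots,J,\infty\}$ in which rare arm $j$ is reported. Here $\infty$ means never. A fate determines $\ell$ and a branch $o_1,\dots,o_J$. The rare paths are independent, so the expected loss of the plan is
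$$\Phi(z)=\sum_\xi Q(\xi)\sum_{\text{fates}}\mathrm{Loss}(t_{o_J},w_{o_J},\xi^*,\ell)\prod_{j:\,k_j<\infty}\big(p_{o_{k_j}}-p_{o_{k_j-1}}\big)(\xi_j)\prod_{j:\,k_j=\infty}q_{o_J}(\xi_j),\tag{6}$$
with $p_{o_0}=0$. We regard $\Phi$ as a continuous function of polynomial growth on the whole Euclidean space.

**Change of measure.** We define a branching reader for $K$ independent paths of law $P_\nu$. The terms $W_i$ are the successive path segments consumed by pulls, cut off at time $N$. At a node of depth $k$ the reader runs stage $k$ of the sampler.

To pass to a child, the reader takes each level $x$ in that child's last report. Independently for each, it selects an arm capped in the stage just completed, with probability proportional to $L^a_x(N)$. It then tells the sampler that the selected arms are rare and have those levels. If a selection is impossible, or two selections coincide, the sampler idles from then on.

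We claim that
$$\mathbb E\,\mathrm{Loss}(\hat t',\hat w',\xi^*,\ell')=\mathbb E\,\Phi(\hat z)+O(1/K).\tag{7}$$
Fix $\xi$, a fate, and distinct positions $(a_j)$ of the rare arms. By change of measure, the contribution of this fate to the left side is the expectation, under independent $P_\nu$ paths, of
$$\mathrm{Loss}(\hat t',\hat w',\xi^*,\ell)\prod_jL^{a_j}_{\xi_j}(n'_{a_j})\,\mathbf 1\{a_j\text{ is capped in stage }k_j\}.$$
In this expression the sampler is fed the declarations prescribed by the positions and the fate. Its run does not depend on $a_j$ until stage $k_j$ has ended.

We may therefore average over $a_j\in\{1,\dots,K\}$ stage by stage. For finite $k_j$, the average produces the factor $(\hat p_{o_{k_j}}-\hat p_{o_{k_j-1}})(\xi_j)$ and exactly the random selection made by the reader. For $k_j=\infty$, it produces $\hat q_{o_J}(\xi_j)$. This gives the corresponding term of $\mathbb E\Phi(\hat z)$. Tuples with repeated positions form a fraction $O(1/K)$ of all tuples, and each tuple contributes $O(1)$ by the moment bounds. This proves (7).

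**Conclusion.** Every point of the set $\mathcal C$ in Lemma 1 comes from a plan, so $\Phi\ge\mathrm{val}(\mathcal M)$ on $\mathcal C$. The set $\mathcal C$ is bounded and $\hat z$ has bounded moments of all orders, uniformly in $K$ and $T$. Lemma 1 and the continuity of $\Phi$ then give $\mathbb E\Phi(\hat z)\ge\mathrm{val}(\mathcal M)-o(1)$.

Combine this with (5) and (7), let $\delta\to0$, and take the supremum over $\mathcal M$. The normalized minimax regret has lower limit at least $c^*$. ∎

## 5 Proof of Theorem 2 (The Algorithm)

We replace every reward $R$ by a Bernoulli variable with mean $R$, so we may assume that the arms are Bernoulli. Given a reference value $\mu_{\rm ref}$, the *level* of arm $a$ is $x_a=2(\mu_a-\mu_{\rm ref})/s$. Put $x^*=\max_ax_a$.

A pull takes *time* $s^2$, so the horizon is $K$ units of time. The normalized regret is the expectation of
$$\frac1K\sum_a(x^*-x_a)\cdot(\text{time spent on }a).$$
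The *score* $S_t$ of a series of pulls lasting time $t$ is the sum of $2s(R-\mu_{\rm ref})$ over those pulls. We will always have $\mu_{\rm ref}\in[0,1+s]$. All error terms in this section are uniform over instances.

The *test* $(\theta,y,t_0)$ makes fresh pulls of an arm until $S_t\le\theta t-y$ or $t\ge t_0$. The arm *fails* if the first condition occurs, and *passes* otherwise. We use three lemmas, which are proved at the end of this section.

**Lemma 5.** *Fix $\theta\ge0$ and $y>0$, and apply the test to an arm of level $x$.*

1. *We have $(\theta-x)\,\mathbb E[\text{duration}]\le y+o(1)$.*
2. *The arm fails with probability at most $\exp(-2y(x-\theta)_+)$.*
3. *If $\theta>0$ and $t_0=\sqrt K$, then $\sup_{x\le0}(1+|x|)\,\mathbb P(\text{pass})=o(1/K)$. Moreover, the duration has uniformly bounded variance for $x\le0$.*

**Lemma 6.** *For $0<\varepsilon<1/10$ and $\delta>0$ there are integers $m,\bar x$ and a procedure with the following properties. It takes time $(3\varepsilon^2+o(1))K$, has normalized regret $O(\varepsilon)$, and returns an arm $a_0$ and a reference value $\mu_{\rm ref}$. The event*
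$$\mathcal E=\{-3\varepsilon\le x_{a_0}\le0,\quad x^*\le\bar x,\quad\text{at most $m$ arms have positive level}\}$$
*satisfies*
$$\mathbb E\big[(1+x^*_++|x_{a_0}|)\mathbf 1_{\mathcal E^c}\big]\le\delta+o(1).$$
*In addition, $\mathbb Ex^*_+\le4/\varepsilon+o(1)$.*

**Lemma 7.** *Fix $\eta,N>0$. By pulling an arm in batches of $\lceil\eta/s^2\rceil$, one can generate a continuous path that each batch extends by time $\eta$. Its law on $[0,N]$ is within $o(1)$ of $P_x$ in total variation, uniformly for levels $x$ in a bounded set.*

Fix $\varepsilon$, and set $N=\varepsilon^{-5}$ and $B=\varepsilon^{-10}$. Take $m$ and $\bar x$ from Lemma 6 with $\delta=\varepsilon/B$. Finally choose a small $\eta<\varepsilon$ such that $1/\eta$ is an integer. Let $\Xi$ be the finite set of lists of at most $m$ levels from the grid $\{\eta,2\eta,\dots,\bar x\}$.

For every $\nu$ and every $Q$ on $\Xi$ we have $\mathrm{val}(\nu,Q,N)\le c^*$. Since $\Xi$ is finite, the minimax theorem gives, for each $\nu$, a finite mixture of plans such that
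$$\mathbb E[\mathrm{Loss}\mid\xi]\le c^*+\varepsilon\qquad\text{for every }\xi\in\Xi.\tag{8}$$

The algorithm performs the following steps and halts after $T$ rounds.

1. Run the procedure of Lemma 6.
2. Apply the test $(0,\varepsilon,\varepsilon^4)$ to every arm. Replace each arm that fails by a copy of $a_0$. From now on, copies count as separate arms.
3. Draw $\lceil K^{1/4}\rceil$ arms independently and uniformly, and estimate the level of each from pulls lasting time $K^{1/4}$. Clip the estimates to $[-B,0]$ and let $\nu$ be their empirical distribution.
4. Draw a plan from the mixture in (8). Apply its rules to all $K$ arms, using independent seeds and the paths of Lemma 7. When a path reaches the cap $N$, *examine* the arm with the test $(\varepsilon,\varepsilon^{-2},\sqrt K)$. If the arm passes, its *verdict* is the grid point nearest to its examination score divided by the examination time. The verdicts obtained in a stage form the report. Abandon the plan if more than $m$ verdicts appear.
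5. For the remaining rounds, play the arm with the largest verdict, or $a_0$ if there is no verdict.

Below, $O(\cdot)$ hides absolute constants. We write $\omega$ for terms whose expectation vanishes when $\varepsilon$ is fixed, the limit in $K$ and $T$ is taken, and then $\eta\to0$.

**Costs of order $\varepsilon$.** Step 1 costs $O(\varepsilon)$. By Lemma 5(1), Step 2 costs at most $\varepsilon^4\mathbb Ex^*_++\varepsilon+o(1)=O(\varepsilon)$.

Call an arm *poor* if it passed Step 2 and has level below $-B$. By Chebyshev's inequality, an arm of level $x<-B$ passes with probability at most $4/(\varepsilon^4x^2)$. Put $f=K^{-1}\sum_{a\text{ poor}}|x_a|$. Conditionally on Step 1,
$$\mathbb Ef\le\frac4{\varepsilon^4B}=4\varepsilon^6.\tag{9}$$
A path takes time at most $N+1$. The paths of the poor arms therefore cost at most $(N+1)\,\mathbb E[(1+x^*_+/B)f]=O(\varepsilon)$. Step 3 spends a fraction $O(K^{-1/2})$ of the horizon on uniformly chosen arms, whose expected gap is bounded. It costs $o(1)$.

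At most $K/N$ examinations begin within the horizon. By Lemma 5(1), for an examination of an arm of level $x\le0$, the gap times the expected duration is at most $2\varepsilon^{-2}(1+x^*_+/\varepsilon)$. Together these examinations cost at most $2\varepsilon^3(1+\mathbb Ex^*_+/\varepsilon)=O(\varepsilon)$. By Lemma 5(3), the possibility that such an arm passes and is played in Step 5 costs $o(1)$.

Every pull not yet accounted for has gap at most $x^*_++|x_{a_0}|+B$. On $\mathcal E^c$ these pulls cost at most $B\delta+o(1)=\varepsilon+o(1)$. On $\mathcal E$ their gaps are bounded by $\bar x+B+1$, so we may also disregard events of probability $\omega$.

**The main term.** Work on $\mathcal E$ and condition on Steps 1–3. Imagine that the examinations of all arms have been drawn in advance. They are independent of the paths and of the choice of plan.

Outside an event of probability $o(1)$, only arms of positive level pass, and every verdict is within $2\eta$ of the true level. The verdicts then form a list $\xi\in\Xi$, and we condition on the examinations as well. Examining the arms of positive level takes time $O(m\sqrt K)$, which costs $o(1)$.

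By Pinsker's inequality, $P_x$ and $P_{x'}$ are within $\sqrt N|x-x'|/2$ in total variation on $[0,N]$. Combined with Lemma 7, this shows that the paths of the passing arms are jointly within $m\eta\sqrt N+o(1)$ of the rare paths of the screening game for $\xi$. The final rule $\tau$ and the value $\ell$ therefore satisfy (8) up to $\omega$. They are independent of the paths of all other arms.

Suppose the plan is run to completion, ignoring the horizon. Let $K\hat t$ be the total time spent on paths. Let $K\hat w$ be the time spent on paths of arms with levels in $[-B,0]$, weighted by $|x_a|$. For each pull use
$$x^*-x\le(x^*-\xi^*)_++(\xi^*-x)_+.$$
Step 5 lasts at most a fraction $(1-\hat t)_+$ of the horizon and plays an arm of level at least $\ell-3\varepsilon$. The remaining pulls therefore cost at most
$$(x^*-\xi^*)_++\mathrm{Loss}(\hat t,\hat w,\xi^*,\ell)+3\varepsilon.\tag{10}$$

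Suppose $x^*\ge2\varepsilon$. A fixed best arm fails Step 2 with probability at most $\varepsilon^2+o(1)$, by Kolmogorov's inequality. It fails its examination with probability at most $e^{-2/\varepsilon}\le\varepsilon^2$, by Lemma 5(2). If it passes both, then $\xi^*\ge x^*-2\eta$. The first term of (10) thus has expectation at most $2\varepsilon+2\eta+3\varepsilon^2\mathbb Ex^*_+=O(\varepsilon)$.

The functions $x\mapsto E_x\tau$ and $x\mapsto|x|E_x\tau$ are Lipschitz on $[-B,0]$, with a constant that depends only on $B$ and $N$. The expected Wasserstein-1 distance between $\nu$ and the empirical distribution of all $K$ clipped levels is $o(1)$. Given $\tau$, the path times of the arms without a verdict are independent and bounded. Each differs from the corresponding value of $\tau$ by at most $\eta+o(1)$. The poor arms form a fraction at most $f/B$ of all arms. Hence
$$\mathbb E|\hat t-\mathsf t(\tau)|\le(N+1)f/B+\omega,\qquad\mathbb E[\hat w-\mathsf w(\tau)]\le\omega.$$
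The loss is $\xi^*$-Lipschitz in $t$, and $\xi^*\le x^*_++1$. By (8) and (9), the second term of (10) has expectation at most $c^*+O(\varepsilon)+\omega$.

The normalized regret is therefore at most $c^*+O(\varepsilon)+\omega$. Take the limit in $K$ and $T$, then let $\eta\to0$, and finally let $\varepsilon\to0$. Together with Section 4, this proves Theorem 2. ∎

### 5.1 Proofs of Technical Lemmas for Section 5

**Proof of Lemma 5.** A score increment has mean $xs^2$ and lies in an interval of length $2s$. Thus $S_t-xt$ is a martingale with variance at most $t$. By Hoeffding's lemma, $\exp(\lambda(S_t-xt)-\lambda^2t/2)$ is a supermartingale for every real $\lambda$.

At the end of the test, $\theta t-S_t\le y+O(s)$, so optional stopping gives (1). For $x>\theta$, the maximal inequality with $\lambda=-2(x-\theta)$ gives (2). If $(\theta-x)t\ge y$, the probability of not having failed by time $t$ is at most
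$$\exp\Big(-\frac{((\theta-x)t-y)^2}{2t}\Big).$$
This gives both assertions in (3). ∎

**Proof of Lemma 6.** We use the result of Lattimore and Szepesvári (2019) that, for $k$ arms with rewards in $[0,1]$ and $n$ rounds, some algorithm has expected regret at most $\sqrt{2kn}$.

Run this algorithm twice on all arms, for $\lceil\varepsilon^2T\rceil$ rounds each. From each run take the arm played in a uniformly random round. In level units, the gaps $G_1,G_2$ of these two arms are independent and have means at most $3/\varepsilon$. Hence $G=\min(G_1,G_2)$ satisfies $\mathbb EG^2\le\mathbb E[G_1G_2]\le9/\varepsilon^2$.

Run the algorithm a third time, for the same number of rounds, on these two arms and $\lceil\beta K\rceil$ arms drawn independently and uniformly. Here $\beta\le1/16$. Let $a_0$ be the arm played in a uniformly random round. Its gap $G'$ to the best arm of this set has mean at most $3\sqrt\beta/\varepsilon+o(1)$. The three runs together have normalized regret $O(\varepsilon)$.

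Pull $a_0$ for time $\sqrt K$, at cost $o(1)$. Let $\mu_{\rm ref}$ be its empirical mean plus $\varepsilon s$. Then $x_{a_0}=\zeta-2\varepsilon$, where $\mathbb E\zeta^2\le K^{-1/2}$. Also $x^*_+\le G+G'+|\zeta|$, which proves the bound on $\mathbb Ex^*_+$.

If $G'\le\varepsilon$ and $|\zeta|\le\varepsilon$, then $x_{a_0}\ge-3\varepsilon$ and no arm of the third run has positive level. In that case, more than $m$ arms can have positive level only if the random set misses the best $m$ arms. Therefore
$$\mathbb P(\mathcal E^c)\le\frac{3\sqrt\beta}{\varepsilon^2}+e^{-\beta m}+\frac4{\varepsilon\bar x}+o(1).$$
By the Cauchy–Schwarz inequality, the expectation over $\mathcal E^c$ in the lemma is at most
$$(2+3/\varepsilon)\sqrt{\mathbb P(\mathcal E^c)}+\mathbb EG'+o(1).$$
Choose $\beta$ small, and then choose $m$ and $\bar x$ large. ∎

**Proof of Lemma 7.** Add to the score of each batch an independent centered Gaussian variable with variance
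$$\big(1-4\mu_{\rm ref}(1-\mu_{\rm ref})+s\big)\eta\ge s\eta.$$
By the mean central limit theorem (Goldstein, 2010), a binomial variable is within Wasserstein-1 distance $1$ of the normal variable with the same mean and variance. For the batch score this distance is at most $2s$. After the noise is added, the total variation distance between the two laws is at most $2s/\sqrt{2\pi s\eta}=o(1)$.

For bounded $x$ we have $\mu_a=\mu_{\rm ref}+O(s)$. The resulting normal law therefore has mean $x\eta+o(1)$ and variance $\eta+o(1)$. Join the partial sums by independent Brownian bridges, whose law does not depend on the drift. Only $\lceil N/\eta\rceil$ batches are needed, so the total error is $o(1)$. ∎

## 6 Proof of Theorem 3 (Bounds on the Constant and the Separation)

The proof uses two lemmas, which are proved at the end of this section.

**Lemma 8.** *Let $x:[0,1]\to(0,\infty)$ be continuous, and let $a^*$ be a uniformly random arm. Given $a^*$, let the rewards be independent Bernoulli variables. In round $i$ the mean is $(1+s\,x(i/T))/2$ for $a^*$ and $1/2$ for the other arms. Then every arm $A$ chosen after $i$ rounds satisfies*
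$$\mathbb P(A\ne a^*)\ge\exp\Big(-\frac12\int_0^{i/T}x(t)^2dt\Big)-o(1),$$
*uniformly over $i\le T$ and over algorithms.*

**Lemma 9.** *For $v\ge0$ put $d=v+0.64$ and*
$$H(v)=0.625\,d\,e^{-v}+0.4\,d\int_0^v\frac{e^{-z}}{d-z}\,dz,$$
$$F(v)=H(v)+\max\Big\{0.625\,ve^{-v},\ \ 1.25\,d\int_{1/2}^1e^{-2vt}dt\Big\}.$$
*Then $F(v)\le0.992$.*

**Lower bounds.** In the setting of Lemma 8, the normalized regret against $a^*$ is at least
$$\int_0^1x(t)\exp\Big(-\frac12\int_0^tx(t')^2dt'\Big)dt-o(1).$$
The choice $x\equiv1.6$ gives stochastic instances, and the integral is $1.25(1-e^{-1.28})>0.902$. By Theorem 2, $c^*\ge0.902$.

An oblivious adversary may instead use $x(t)=(1+\gamma-t)^{-1/2}$ with $\gamma>0$. The integrand is then the constant $(1+\gamma)^{-1/2}$. Letting $\gamma\to0$ gives the bound on $\mathrm{Reg}^{\rm adv}$.

**A plan for every model.** Fix $(\nu,Q,N)$. Let $\sigma(y,\theta)$ be the first time $n$ at which $X_n\le\theta n-y$. The standard formulas for Brownian motion are
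$$E_x\sigma(y,\theta)=\frac y{\theta-x}\quad(x<\theta),\qquad P_x\big(\sigma(y,\theta)<\infty\big)=e^{-2y(x-\theta)_+}.\tag{11}$$
For $\theta>0$ define
$$h(\theta)=\Big(\int\frac{\nu(dx)}{\theta-x}\Big)^{-1},$$
and extend $h$ continuously to $0$. The Cauchy–Schwarz inequality gives $h'\ge1$.

For a clock $t\in(0,1]$, set $y_t=\max(0.4,\,0.8t)$ and let $\theta_t$ solve $h(\theta_t)=y_t/t$. The schedule ends at $t=1$, or earlier if $\theta_t$ reaches $0$. The slope $\theta_t$ decreases until $t=1/2$ and is constant afterwards. Hence $\sigma_t=\sigma(y_t,\theta_t)$ is nondecreasing in $t$. By (11), its duration is $t$ and its cost is $y_t-\theta_tt$.

The plan applies the rules $\min(\sigma_t,N)$ and stops as soon as $\ell\ge\theta_t$ or $t=1$. In particular, it stops if $\theta_t$ reaches $0$. Put
$$u_t=\xi^*-\theta_t,\qquad A(t)=y_t+u_tt=\xi^*t+\mathsf w(\sigma_t).$$
The function $A$ is continuous and nondecreasing, with $A(0+)=0$. Capping can only decrease duration and cost, so stopping at $t$ incurs loss at most
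$$A(t)+(1-t)(\xi^*-\ell).\tag{12}$$
Restricting the clock to a finite grid gives a plan with finitely many stages. This delays the stop by at most one mesh step and cannot decrease $\ell$. The resulting increase in (12) vanishes with the mesh, so we may analyze the continuous clock.

**The loss of the plan.** Single out a best rare arm, if there is one, and condition on the paths of the other rare arms. Let $t_1$ be the time at which the plan would stop without the singled-out arm, and put $u=u_{t_1}$. If the plan stops before $t_1$, then $\ell=\xi^*$. If it stops at $t_1<1$, then $\xi^*-\ell\le u$. So when $u\le0$, the loss is at most $A(t_1)\le0.8$.

Suppose $u>0$. Let $t_2$ be the infimum of the times at which $\sigma_t=\infty$ on the path of the best arm. Beyond $t_2$ that arm has been reported and, almost surely, $\theta_t\le\xi^*$. The plan has therefore stopped by then. By (12), its loss is at most
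$$A(\min(t_1,t_2))+\mathbf 1\{t_2>t_1\}(1-t_1)u.\tag{13}$$
By (11), $\mathbb P(t_2>t)=\exp(-2y_t(u_t)_+)$. In particular, during the first half of the schedule, $t_2$ is the time at which $u_t$ reaches an exponential variable $Z$ of rate $0.8$.

Put $D=u+0.8$ and $v=0.8u$. If $t\le\min(t_1,1/2)$ and $u_t=z\ge0$, then $h'\ge1$ gives
$$\frac{0.4}t=h(\theta_t)\ge h(\theta_{t_1})+u-z\ge D-z.$$
It follows that
$$A(t)=0.4+zt\le\frac{0.4D}{D-z}.$$
A change of variables shows that
$$\mathbb E\,\frac{0.4D}{D-\min(Z,u)}=H(v).$$

If $t_1\le1/2$, then on $\{Z>u\}$ expression (13) equals $0.4+u=D/2+u/2$. The expected loss is thus at most
$$H(v)+\tfrac12ue^{-v}=H(v)+0.625\,ve^{-v}.$$

If $t_1\ge1/2$, then $A(t)=Dt$ and $\mathbb P(t_2>t)=e^{-1.6ut}$ on $[1/2,t_1]$. The expected loss is at most
$$H(v)+D\int_{1/2}^{t_1}e^{-1.6ut}dt+e^{-1.6ut_1}(1-t_1)u.$$
The derivative of this expression in $t_1$ is $0.8e^{-1.6ut_1}(1-2u^2(1-t_1))$. It can change sign only from negative to positive, so the maximum is attained at $t_1=1/2$ or $t_1=1$. These endpoints give the two alternatives in the definition of $F(v)$.

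By Lemma 9, every model has value at most $0.992$. With Theorem 2, this proves Theorem 3. ∎

### 6.1 Proofs of Technical Lemmas for Section 6

**Proof of Lemma 8.** Let $\mathbb P_0$ be the law under which all arms have mean $1/2$ and $a^*$ is independent of the game. Under $\mathbb P_0$, each played arm equals $a^*$ with probability $1/K$, and so does $A$. Write $\mathrm{kl}$ for the binary relative entropy. The chain rule and data processing give
$$\mathrm{kl}\big(1-\tfrac1K\,\big\|\,\mathbb P(A\ne a^*)\big)\le-\frac1{2K}\sum_{j\le i}\ln\big(1-s^2x(j/T)^2\big)=\frac12\int_0^{i/T}x(t)^2dt+o(1).$$
The left side is at least $(1-1/K)\ln(1/\mathbb P(A\ne a^*))-o(1)$. ∎

**Proof of Lemma 9.** We have $H(v)=\mathbb E[0.4d/(d-\min(Z',v))]$ for a standard exponential variable $Z'$. Hence $0.4\le H\le0.625d$. Differentiation gives
$$H'=0.4-\Big(1-\frac1d\Big)H,\qquad H''=-\frac Hd+\Big(1-\frac1d\Big)(H-0.4).$$
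The last term is nonnegative for $d\ge1$. For $0.64\le d<1$ it is at least $-0.625(1-d)(d-0.64)/d\ge-0.04$. Thus $H''\ge-0.67$.

The first expression in the maximum has second derivative $0.625(v-2)e^{-v}\ge-1.25$. The second has second derivative
$$1.25\int_{1/2}^14t(td-1)e^{-2vt}dt\ge-\frac{0.625}{d}\ge-1.$$
So $F(v)+v^2$ is convex. On an interval of length $l$, $F$ therefore exceeds the larger of its endpoint values by at most $l^2/4$.

The integral in $H$ equals
$$e^{-d}\Big(\ln\frac d{0.64}+\sum_{k\ge1}\frac{d^k-0.64^k}{k\cdot k!}\Big).$$
For $v\le2$, the terms beyond $k=14$ contribute less than $10^{-6}$. Evaluating the series and rounding upward gives the following table.

| $v$ | 0 | 0.3 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 | 1.2 | 1.4 | 1.6 | 1.8 | 2 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $F(v)\le$ | .800 | .935 | .975 | .984 | .988 | .988 | .984 | .977 | .981 | .978 | .963 | .940 | .913 |

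Hence $F\le0.992$ on $[0,2]$.

For $v\ge2$ we have $H'<0$ whenever $H>0.65$. Since $H(2)\approx0.743$, it follows that $H(v)\le H(2)$. In this range $d\le v^2$, so both expressions in the maximum are at most $0.625ve^{-v}\le1.25e^{-2}$. Therefore $F(v)\le F(2)$. ∎

## 7 Proof of Theorem 4 (Simple Regret)

Lemma 8 with $x\equiv1$ gives $\mathrm{Sim}(K,T)\ge(s/2)(e^{-1/2}-o(1))$, which is the lower bound.

For the upper bound, run the procedure of Lemma 6 with $\delta=\varepsilon$. Then apply the test $(1/2,1/2,\sqrt K)$ to every arm, and recommend the passing arm with the largest score. Recommend $a_0$ if no arm passes, or if $\lceil(1+\varepsilon)T\rceil$ rounds elapse first.

By Lemmas 5(3) and 6, the event $\mathcal E^c$ contributes at most $\varepsilon+o(1)$ to the expected gap in level units. Recommending a passing arm of nonpositive level contributes $o(1)$. In all other cases the gap is at most $\bar x+1$, so events of probability $o(1)$ can be disregarded.

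On $\mathcal E$, each test of an arm of nonpositive level has mean duration at most $1+o(1)$ and bounded variance. The other tests take total time $O(m\sqrt K)$. By Chebyshev's inequality, the procedure finishes within its budget with probability $1-o(1)$.

A fixed best arm fails with probability at most $e^{-(x^*-1/2)_+}$. If it passes, the recommended arm has gap $o(1)$ in probability, because at most $m$ arms compete and each was observed for time $\sqrt K$. If it fails, the recommended arm has level at least $-3\varepsilon$. The expected gap is therefore at most
$$\sup_{x\ge0}xe^{-(x-1/2)_+}+4\varepsilon+o(1)=e^{-1/2}+4\varepsilon+o(1).$$
Converting levels back to means gives
$$\mathrm{Sim}\big(K,\lceil(1+\varepsilon)T\rceil\big)\le\frac s2\big(e^{-1/2}+4\varepsilon+o(1)\big).$$
Rescale $T$ and let $\varepsilon\to0$. ∎

## 8 Discussion

We showed that the minimax regret of the stochastic bandit, divided by $\sqrt{KT}$, has a limit, and we identified the limit as the value of a Brownian screening game. The proof also describes a nearly optimal way to explore. Apart from auxiliary phases that take an arbitrarily small expected fraction of the horizon, every arm receives $O(T/K)$ pulls. The algorithm then commits to a single arm.

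In contrast to the full-information problem, independent rewards are not the worst case under bandit feedback. The adversary in Section 6 gains by increasing the advantage of the best arm as the probability of still missing it decreases. A stationary instance cannot do this.

Several questions remain open. We have not evaluated $c^*$, and our two bounds differ by about ten percent. We do not determine the adversarial constant, only that it is larger. The algorithm of Section 5 was designed for the proof, and its parameters are far too large for practical use. Useful finite-sample rates in Theorem 2 would require a more careful construction.

Lemma 1 uses nothing specific to rewards. It may apply to other problems in which a sampling budget is divided adaptively among many independent processes.
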